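# Online Bootstrap Inference for Nonconvex Stochastic Gradient Descent Beyond the Gaussian Range

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the far tails of averaged stochastic gradient descent (SGD) and of its online multiplier bootstrap when the objective has several local minima. The stepsize is $Cn^{-\alpha}$ with $1/2<\alpha<1$.

We first find the logarithmic tail of the estimation error, given the minimum reached, at every scale between $N^{-1/2}$ and a constant. Even with bounded gradients, this tail is Gaussian only down to probabilities $\exp(-cN^{(1-\alpha)/(1+\alpha)})$, with $c$ explicit. Further out it is a stretched exponential determined by the saddle points, and the normal confidence interval fails even with the true covariance.

Our main result is that the bootstrap, conditional on a single data stream, reproduces this tail at all of these scales with the correct constant. We also prove that the percentile interval attains at least its nominal error exponent down to levels $\exp(-N^{\alpha/(2-\alpha)-\epsilon})$.

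## 1 Introduction

Many statistical estimators are computed by running SGD on a nonconvex objective $F$. Mixture models and principal component analysis are standard examples. From observations $y_1,y_2,\dots$ and unbiased gradient estimates $\nabla f$, the algorithm computes
$$
\theta_n=\Pi\big(\theta_{n-1}-\gamma_n\nabla f(\theta_{n-1};y_n)\big),\qquad \bar\theta_N=\frac1N\sum_{n=0}^{N-1}\theta_n, \tag{1}
$$
where $\Pi$ is the projection onto a large ball. The online bootstrap of Fang et al. (2018) runs on the same stream with random multipliers:
$$
\theta^*_n=\Pi\big(\theta^*_{n-1}-\gamma_nw_n\nabla f(\theta^*_{n-1};y_n)\big),\qquad \bar\theta^*_N=\frac1N\sum_{n=0}^{N-1}\theta^*_n. \tag{2}
$$

For strongly convex and linear problems, the accuracy of this method is well understood. Sheshukova et al. (2025) showed that it can exceed the accuracy of the limiting normal law, and Butyrin et al. (2026) obtained sharp Gaussian approximations for linear recursions. Such bounds control absolute errors. They say little about the very small error probabilities required in simultaneous inference, a regime studied for SGD by Zhu et al. (2024).

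For nonconvex problems, Zhong, Kuffner and Lahiri (2023) proved that the bootstrap and the estimator have the same Gaussian limit, given that both reach the same minimum. That limit involves only a neighborhood of the minimum, so it cannot distinguish the bootstrap from the *oracle* normal interval built with the true covariance. Yet in one of their experiments the 95% percentile interval had coverage 0.909 and the oracle interval had coverage 0.474. This suggests two questions. How does the rest of the landscape enter the sampling distribution? Can a bootstrap that sees one data stream recover its effect?

We answer both questions on the logarithmic scale, for every $\alpha\in(1/2,1)$.

- We find the tail of $\bar\theta_N$ at all scales up to a constant (Theorem 1). A large error combines a Gaussian fluctuation with a long stay near saddle points. This gives the exact confidence level at which the oracle interval breaks down (Corollary 1).

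- We show that the bootstrap distribution, conditional on the data, has the same tail (Theorem 2). Thus a typical stream, on which SGD leaves every saddle quickly, reveals how likely SGD was to be trapped.

- We show that the percentile interval remains valid far beyond the breakdown of the oracle interval (Theorem 3). For $\alpha=2/3$, the oracle interval fails once $\log(1/\delta)$ exceeds a multiple of $N^{1/5}$, where $\delta$ is the nominal error probability. The percentile interval is valid up to $N^{1/2-\epsilon}$, and its version using only the first $N$ observations is valid up to a multiple of $N^{1/3}$.

Earlier large deviation results for SGD concern strongly convex objectives (Bajović et al., 2023), the smallest gradient norm (Armacki et al., 2026), constant stepsizes (Azizian et al., 2024), or bounded windows of gradient-flow time (Hult et al., 2025). Cramér-type theorems within a Gaussian range appear in arXiv:2612.07081. Pemantle (1990) and Brandière and Duflo (1996) proved that saddles are avoided almost surely. To our knowledge, neither the transition in the tail of the average nor its recovery by the bootstrap was known.

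Two ingredients have classical counterparts. The escape rate from a saddle is the one found by Kifer (1980) for diffusions with small noise. The competition between Gaussian and stretched-exponential deviations was discovered by Nagaev (1969) for independent heavy-tailed summands. Bootstrap approximations of far tails of sample means were studied by Hall (1990) and Barbe and Bertail (1995).

### 1.1 Notations and Global Assumptions

We write $|\cdot|$ for the Euclidean norm, $B(z,r)$ for a closed ball, and $\mathbb P_*$ for probability conditional on the whole data stream. The positive constants $K$ and $c$ may change from line to line. The following assumptions hold throughout.

- The observations are i.i.d. The map $\Pi$ projects onto a ball $\Theta\subset\mathbb R^d$ centered at the origin, and $\theta_0=\theta_0^*\in\Theta$ is fixed.
- The stepsize is $\gamma_n=Cn^{-\alpha}$, with $C>0$ and $1/2<\alpha<1$. We put $\beta=1-\alpha$ and $t_n=\sum_{k\le n}\gamma_k\sim Cn^\beta/\beta$.
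- The multipliers are i.i.d., independent of the data and bounded. They have mean 1 and variance 1, and $\mathbb P(w_1\le\epsilon)>0$ for every $\epsilon>0$. Examples are the uniform laws on $\{0,2\}$ and on $[1-\sqrt3,1+\sqrt3]$.

### 1.2 Outline of the Paper

Section 2 recalls the Gaussian theory and describes the landscape. Section 3 treats the estimator and Section 4 the bootstrap. Section 5 gives two examples, and Section 6 discusses limitations. All proofs are in the appendix.

## 2 Preliminaries and Background

Fix a local minimum $m$ and a unit vector $a$. Put
$$
A=\nabla^2F(m),\qquad U(x)=\operatorname{Cov}\nabla f(x;y),\qquad \sigma^2=a^TA^{-1}U(m)A^{-1}a .
$$
Write $\theta_\infty$ and $\theta^*_\infty$ for the limits of (1) and (2). Under local regularity conditions, $\sqrt N a^T(\bar\theta_N-m)$ is asymptotically $N(0,\sigma^2)$ given $\theta_\infty=m$ (Fort, 2015). Zhong et al. (2023) obtained the same limit for $\sqrt Na^T(\bar\theta_N^*-\bar\theta_N)$ under $\mathbb P_*(\cdot\mid\theta^*_\infty=m)$, assuming that $\mathbb P_*(\theta^*_\infty=m)>0$.

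To go further we need some global notions. Let $\mathcal Z$ be the set of critical points in $\Theta$, and let $\Phi_t$ be the flow of $\dot x=-\nabla F(x)$. We call every critical point other than a local minimum a *saddle*. For $z\in\mathcal Z$, let
$$
\Lambda(z)=\text{the sum of the absolute values of the negative eigenvalues of }\nabla^2F(z).
$$
Write $z\to z'$ if a nonconstant orbit in $\Theta$ tends to $z$ as $t\to-\infty$ and to $z'$ as $t\to\infty$. Write $z\succeq z'$ if $z=z'$ or a finite chain of such orbits leads from $z$ to $z'$. This is a partial order, because $F$ decreases along orbits.

**Definition 1.** An *itinerary* is a right-continuous step function $z:[0,\infty)\to\mathcal Z$ that eventually equals $m$ and satisfies $z(v)\succeq z(v')$ for $v\le v'$. With $g(x)=a^T(x-m)$, we define
$$
\operatorname{gain}(z)=\int_0^\infty g(z(v))\,dv,\qquad \operatorname{cost}(z)=\int_0^\infty\Lambda(z(v))\,Cv^{-\alpha}\,dv,
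$$
$$
\kappa=\inf\{\operatorname{cost}(z):\operatorname{gain}(z)=1\}.
$$

Stretching time by $\lambda$ multiplies the gain by $\lambda$ and the cost by $\lambda^\beta$. Hence the least cost of a gain $u>0$ is $\kappa u^\beta$. The constant $\kappa$ involves neither the gradient noise nor the multipliers.

## 3 The Tail of the Averaged SGD Estimator

### 3.1 Conditions and Setups

**(C1)** $F$ is $C^4$ near $\Theta$, and $\langle\nabla F(x),x\rangle>0$ on $\partial\Theta$. On $\Theta$, the estimate $\nabla f(x;y)$ is unbiased, and it is bounded and Lipschitz in $x$ uniformly in $y$.

**(C2)** Every critical point in $\Theta$ has a nonsingular Hessian, and there are at least two local minima.

**(C3)** $U(x)$ is positive definite for every $x\in\Theta$.

**(C4)** For every $z\in\mathcal Z$ and $x\in\Theta\setminus\{z\}$, we have $\mathbb P(\langle\nabla f(x;y),x-z\rangle>0)>0$.

**Remark:** *Condition (C1) ensures that a heavy tail cannot come from the noise itself. Condition (C2) makes $\mathcal Z$ finite. Condition (C4) says that a step can point toward any given critical point, so that SGD and its replicates can reach the same parts of the landscape.*

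Our first result justifies conditioning on the limit. Under these conditions it also proves the positivity assumed by Zhong et al. (2023).

**Proposition 1.** *Under (C1)–(C4), both recursions converge almost surely to local minima. For each local minimum $m$, we have $\mathbb P(\theta_\infty=m)>0$ and*
$$
\mathbb P\big(\mathbb P_*(\theta^*_\infty=m)<e^{-u}\big)\le Ke^{-cu},\qquad u>0.
$$

The tail in direction $a$ is affected by the saddles on that side of $m$.

**(C5)** Some saddle $z\succeq m$ has $g(z)>0$.

Under (C5), $0<\kappa<\infty$ and the infimum is attained. Indeed, there are finitely many chains, and a bound on the cost bounds the switching times. Let $v_0$ be the time at which an optimal itinerary of unit gain reaches $m$. If there is only one saddle $z$, then
$$
\kappa=\frac{C\Lambda(z)}{\beta\, g(z)^{\beta}},\qquad v_0=\frac1{g(z)}.
$$

### 3.2 The Tail at Every Scale

Define
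$$
J_N(x)=\min_{0\le u\le x}\Big\{\frac{N(x-u)^2}{2\sigma^2}+\kappa\,(Nu)^{1-\alpha}\Big\}. \tag{3}
$$

**Theorem 1.** *Assume (C1)–(C5). Let $0<x_0<1/v_0$ and $\omega_N\to\infty$. Uniformly in $\omega_N/\sqrt N\le x\le x_0$,*
$$
\log\mathbb P\big(a^T(\bar\theta_N-m)>x\mid\theta_\infty=m\big)=-(1+o(1))\,J_N(x).
$$

In (3), the part $u$ of the error is produced by lingering near saddles, and the rest by ordinary noise near $m$. To locate the transition, put
$$
\mu=\max_{0\le p\le1}p^\alpha(2-p)=\frac{2^{1+\alpha}\alpha^\alpha}{(1+\alpha)^{1+\alpha}},\qquad L_N=\Big(\frac\kappa\mu\Big)^{\frac2{1+\alpha}}(2\sigma^2N)^{\frac{1-\alpha}{1+\alpha}}.
$$
Let $q_\delta$ be the upper $\delta$-quantile of $N(0,1)$.

**Corollary 1.** *Assume (C1)–(C5). Let $\delta=\delta_N\to0$ satisfy $\log(1/\delta)=o(N)$ and $\log(1/\delta)/L_N\to\lambda\in[0,\infty]$. Then*
$$
\mathbb P\Big(a^Tm<a^T\bar\theta_N-\frac{q_\delta\sigma}{\sqrt N}\ \Big|\ \theta_\infty=m\Big)=\delta^{\,e(\lambda)+o(1)},
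$$
*where*
$$
e(\lambda)=\min_{0\le p\le1}\big\{(1-p)^2+\mu\lambda^{-(1+\alpha)/2}p^{1-\alpha}\big\},\qquad e(0)=1,\quad e(\infty)=0.
$$
*In particular, $e(\lambda)=1$ if and only if $\lambda\le1$.*

## 4 Bootstrap Confidence Interval

The bootstrap uses no knowledge of the saddles, yet it recovers both terms of (3).

**Theorem 2.** *Under the assumptions of Theorem 1,*
$$
\sup_{\omega_N/\sqrt N\le x\le x_0}\left|\frac{\log\mathbb P_*\big(a^T(\bar\theta^*_N-\bar\theta_N)>x\mid\theta^*_\infty=m\big)}{\log\mathbb P\big(a^T(\bar\theta_N-m)>x\mid\theta_\infty=m\big)}-1\right|\longrightarrow0
$$
*in probability on $\{\theta_\infty=m\}$.*

**Remark:** *If the numerator is replaced by its normal approximation, the ratio at fixed $x$ grows like $N^\alpha$. The range $x=O(N^{-1/2})$, which is omitted here, is the one treated by Zhong et al. (2023).*

The main difficulty is the lower bound on the bootstrap probability. Given the data, a replicate near a saddle is pushed by a fixed sequence of gradient errors that is as strong as the multiplier noise. Cancelling these errors as they arrive would change the exponent. We instead cancel their total effect over long blocks. The saddle amplifies both sources of noise equally, so the displacement caused by the data is only $O(1)$ standard deviations of the multiplier noise, however long the block is. Its cost per unit time is therefore negligible (Lemma 7).

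Coverage at level $\delta$ depends on data sets of probability about $\delta$, so it requires a separate argument. We consider two intervals, each running from the $\delta$-quantile to the $(1-\delta)$-quantile of $a^T\bar\theta^*_N$:

- $\mathcal I_N(m)$ uses the law $\mathbb P_*(\cdot\mid\theta^*_\infty=m)$.
- $\widehat{\mathcal I}_N$ uses the law $\mathbb P_*(\cdot\mid|\theta^*_N-\theta_N|\le r_0)$, and is defined arbitrarily if the conditioning event is null.

These are the theoretical and online percentile intervals of Zhong et al. (2023), without Monte Carlo error.

**Theorem 3.** *Assume (C1)–(C4). Let $\delta=\delta_N\to0$ with $\log(1/\delta)\le N^{\alpha/(2-\alpha)-\epsilon_0}$ for some $\epsilon_0>0$. Then*
$$
\mathbb P\big(a^Tm\notin\mathcal I_N(m)\text{ for some local minimum }m\big)\le\delta^{1-o(1)}.
$$
*For every sufficiently small $r_0>0$, we also have*
$$
\mathbb P\big(a^T\theta_\infty\notin\widehat{\mathcal I}_N\big)\le\delta^{1-o(1)}+e^{-cN^{1-\alpha}}.
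$$

**Remark:** *Both $\alpha/(2-\alpha)$ and $1-\alpha$ exceed $(1-\alpha)/(1+\alpha)$. Under (C5) there is thus a polynomially wide range of $\log(1/\delta)$ in which the oracle interval errs with probability $\delta^{o(1)}$ while the online percentile interval errs with probability at most $\delta^{1-o(1)}$. The reason is that enough replicates settle early even when the original run does not. The percentile interval may be conservative.*

## 5 Examples

### 5.1 Example 1: Fitting a Symmetric Mixture

Fit $\frac12N(\theta,1)+\frac12N(-\theta,1)$ to bounded real observations with $\mathbb Ey^2>1$, for instance by sampling from a fixed data set. As in Zhong et al. (2023), perturb the gradient:
$$
\nabla f=\theta-y\tanh(y\theta)+\xi .
$$
Here $\xi$ is independent of $y$ and uniform on $[-b,b]$.

The function $\mathbb E[y\tanh(y\theta)]$ is odd, bounded and strictly concave for $\theta>0$. Hence the critical points are a saddle at $0$ and two minima $\pm m$, with $m>0$, and all three are nondegenerate. Conditions (C1)–(C4) hold if $\Theta$ has radius greater than $m$ and $b>\max_{|x|\le m}|F'(x)|$. Taking $a=-1$ gives, for fixed $0<x<m$,
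$$
\log\mathbb P(\bar\theta_N<m-x\mid\theta_\infty=m)\sim-\frac{C(\mathbb Ey^2-1)}{1-\alpha}\Big(\frac{Nx}m\Big)^{1-\alpha}.
$$
The bootstrap has the same asymptotics.

### 5.2 Example 2: Streaming Principal Component Analysis

Let $\nabla f=|\theta|^2\theta-yy^T\theta+\xi$, where $y$ is bounded and $\xi$ is independent and uniform on a small ball centered at $0$. Suppose that $\mathbb Eyy^T$ has eigenvalues $\lambda_1>\dots>\lambda_d>0$, with unit eigenvectors $e_i$. Suppose also that $\Theta$ and the support of $y$ contain $B(0,R)$ for some $R>\sqrt{\lambda_1}$.

The critical points are $0$ and $\pm\sqrt{\lambda_i}e_i$, and (C1)–(C3) hold. For (C4), take $y$ near $x$ when $|x|\le R$, so that $\xi$ determines the direction of the step. When $|x|>R$, take $y$ and $\xi$ near $0$.

Let $m=\sqrt{\lambda_1}e_1$ and $a=e_i$, with $i\ge2$. The only saddle with positive $g$ is $z=\sqrt{\lambda_i}e_i$. It satisfies $z\to m$, and every $z'\succeq z$ has $\Lambda(z')\ge\Lambda(z)$. Therefore
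$$
\kappa=\frac C{1-\alpha}\,\lambda_i^{-(1-\alpha)/2}\sum_{j<i}(\lambda_j-\lambda_i).
$$

## 6 Discussion

In nonconvex problems the far tail of averaged SGD depends on the global landscape. The online bootstrap captures this dependence, and the normal approximation does not.

Our results have several limitations. They are logarithmic asymptotics and do not quantify coverage at a fixed level. They require bounded gradients, bounded multipliers and nondegenerate critical points, so they do not cover the Gaussian experiment quoted in the introduction. They concern the exact bootstrap law, whose direct simulation at level $\delta$ takes about $1/\delta$ replicates. They also concern the full average, and a burn-in period would move the transition. We do not claim that the exponent $\alpha/(2-\alpha)$ is optimal.

The case $\alpha\le1/2$ remains open. Crossing a barrier is then no more costly, in order, than lingering at a saddle, and its cost depends on the law of the noise. We expect the choice of multipliers to matter there.

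# Appendix

## A Results Supporting Theorems 1 and 2

### A.1 A Common Setup

We treat (1) and (2) together. Let $X_n$ denote $\theta_n$ or $\theta_n^*$, with $w_n\equiv1$ in the first case. Put
$$
G=-\nabla f,\qquad G_n(x)=w_nG(x;y_n),\qquad \zeta_n(x)=G_n(x)+\nabla F(x).
$$
The fields $\zeta_n$ are i.i.d., centered, bounded and Lipschitz. Let $\mathcal F_n$ be generated by $(y_k,w_k)_{k\le n}$, with conditional expectation $\mathbb E_n$. Set
$$
S_n=\sum_{k<n}g(X_k),\qquad \eta_k=a^TA^{-1}G(m;y_k).
$$
The $\eta_k$ are i.i.d., bounded and centered, with variance $\sigma^2$.

Let $\mathcal Y$ be the trivial $\sigma$-field for SGD and the $\sigma$-field of all the data for the bootstrap. Put $\mathbb Q=\mathbb P(\cdot\mid\mathcal Y)$. Under $\mathbb Q$ the process $X$ is a Markov chain, and $\mathbb Q_{k,x}$ denotes its law when started from $X_k=x$. Markov's inequality gives
$$
\mathbb P\big(\mathbb Q(E)>\lambda\,\mathbb P(E)\big)\le1/\lambda. \tag{4}
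$$

A path is *$\tau$-regular from $k$* if
$$
|X_j-\Phi_{t_j-t_i}(X_i)|\le\tau\quad\text{whenever }k\le i\le j\text{ and }t_j-t_i\le2 .
$$
Lemma 8 lists the properties of such paths. Fix $\rho_0$ small enough for that lemma. We also require the balls $B(z,2\rho_0)$, $z\in\mathcal Z$, to be disjoint and interior to $\Theta$, and $F$ to be strongly convex on those centered at minima. *Regular* means $\tau$-regular, with $\tau$ given by Lemma 8 for the radius $\rho\le\rho_0$ in use.

We use two classical inequalities. First, let $\mu_j$ be martingale differences with $|\mu_j|\le b_j$, where $b_j$ is predictable. Hoeffding's lemma and the supermartingale maximal inequality give
$$
\mathbb P\Big(\exists n:\ \sum_{j\le n}\mu_j\ge\frac\lambda2\sum_{j\le n}b_j^2+\frac\ell\lambda\Big)\le e^{-\ell},\qquad\lambda,\ell>0. \tag{5}
$$
Second, let $M$ be a sum of independent, centered, uniformly bounded variables with total variance $(1+o(1))N\sigma^2$. If $L\to\infty$ and $L=o(N)$, Kolmogorov's exponential bounds (Stout, 1974, Theorem 5.2.2) give
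$$
\log\mathbb P(M\ge v)=-\frac{v^2}{2N\sigma^2}+o(L)\quad\text{uniformly in }0\le v\le K\sqrt{NL}. \tag{6}
$$
The upper bound in (6) remains valid if the variance is smaller.

### A.2 Proof of Theorems 1 and 2

Write $I(s)=J_N(s/N)$. We prove that, for both recursions and all admissible $\omega_N$ and $x_0$,
$$
\sup_{\omega_N\sqrt N\le s\le x_0N}\Big|\frac{\log\mathbb Q(S_N>s,\ X_\infty=m)}{I(s)}+1\Big|\to0\quad\text{in probability}. \tag{7}
$$
Since $\mathbb Q(X_\infty=m)>0$ almost surely, (7) gives Theorem 1. Lemmas 1(a) and 3, with $n$ and $\ell$ large and fixed, show that $a^T(\bar\theta_N-m)=O_p(N^{-1/2})$ on $\{\theta_\infty=m\}$. Thus centering the bootstrap at $\bar\theta_N$ changes $s$ by a factor $1+o_p(1)$, and Theorem 2 follows from (7) and (8) below.

*Reduction to a grid.* From (3),
$$
\lambda^\beta I(s)\le I(\lambda s)\le\lambda^2I(s)\quad(\lambda\ge1),\qquad \frac14\le\frac{I(s)}{\min\{s^2/(2N\sigma^2),\ \kappa s^\beta\}}\le1. \tag{8}
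$$
Fix $\epsilon>0$ and enlarge the range of $s$ slightly. By monotonicity it suffices to treat a geometric grid of ratio $1+\epsilon$ and then let $\epsilon\to0$.

Along the grid, $L=I(s)$ grows geometrically from a value that tends to infinity. Hence $\sum e^{-\epsilon L}\to0$. By (4), we may assume that $\mathbb Q(E)\le e^{\epsilon L}\mathbb P(E)$ for any bounded number of prescribed events at each grid point.

*Decomposition.* Let $n=\lceil K_1L^{1/\beta}\rceil$, with $K_1$ large and independent of $\epsilon$. By (8), $n\le Ks$, $\sqrt{NL}\le Ks$ and $L=o(N)$. Define
$$
M=\sum_{n<k\le N}\eta_k\ \text{ for SGD},\qquad M=\sum_{n<k\le N}(w_k-1)\eta_k\ \text{ for the bootstrap}.
$$
Under $\mathbb Q$, the variable $M$ is independent of $(X_k)_{k\le n}$. With probability tending to one, uniformly in $n$, its $\mathbb Q$-variance is $(N-n)_+\sigma^2+o(N)$ and $|\sum_{n<k\le N}\eta_k|\le\sqrt{\omega_NN}=o(s)$. We impose this last bound only for the bootstrap, where it is a condition on the data.

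Apply Lemma 1(a) at time $n/2$, Lemma 3 with $\ell=5L$, and Lemma 8(a). Outside an event of $\mathbb Q$-probability at most $e^{-2L}$, the path is regular from $n$, and $X_\infty=m$ implies
$$
|X_n-m|\le\rho_0,\qquad S_N=S_{n\wedge N}+M+o(s). \tag{9}
$$

*Upper bound.* We have $|S_{n\wedge N}|\le Kn$. Put $u_i=i\epsilon n$ for $0\le i\le K/\epsilon$. If (9) holds and $S_N>s$, then for some $i$,
$$
\max_{k\le n}S_k\ge u_i,\qquad |X_n-m|\le\rho_0,\qquad M\ge s'-u_i,
$$
where $s'=(1-K\epsilon)s$. By independence, Lemma 1(b) and (6), this event has $\mathbb Q$-probability at most
$$
\exp\Big(-\kappa u_i^\beta-\min\Big\{\frac{(s'-u_i)_+^2}{2N\sigma^2},L\Big\}+\epsilon L+o(L)\Big)\le e^{-I(s')+\epsilon L+o(L)}.
$$
Summing over $i$ and using (8) gives the upper bound.

*Lower bound.* Choose $u,v\ge0$ with $u+v=s$ and $\kappa u^\beta+v^2/(2N\sigma^2)=L$. Round $u$ down to some $u_i$. The optimal itinerary of gain $u_i$ reaches $m$ at time $u_iv_0$. This is at most $N$, and it is at most $n/2$ if $K_1$ is large. By Lemma 2,
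$$
\mathbb Q\big(S_{n\wedge N}\ge u-2\epsilon n,\ |X_n-m|\le\rho_0\big)\ge e^{-\kappa u^\beta-o(L)}.
$$
If $v\le\epsilon s$, Chebyshev's inequality gives $\mathbb Q(M\ge v-2\epsilon s)\ge1/2$. Otherwise $s\le K\sqrt{NL}/\epsilon=o(N)$, so $n=o(N)$ and (6) applies to $\mathbb Q(M\ge v)$.

A path that is regular from $n$ and has $|X_n-m|\le\rho_0$ converges to $m$. Hence, in both cases, independence and (9) give
$$
\mathbb Q\big(S_N>(1-K\epsilon)s,\ X_\infty=m\big)\ge e^{-L-o(L)}-e^{-2L}.
$$
This proves (7). ∎

### A.3 Proof of Corollary 1

Put $L=\log(1/\delta)$ and $x=q_\delta\sigma/\sqrt N\sim\sigma\sqrt{2L/N}$. Substituting $u=px$ in (3) and using (8), we get
$$
\frac{J_N(x)}L\sim\min_{0\le p\le1}\big\{(1-p)^2+\mu(L_N/L)^{(1+\alpha)/2}p^\beta\big\}.
$$
Now apply Theorem 1. Finally, $(1-p)^2+\mu'p^\beta\ge1$ holds for all $p\in[0,1]$ exactly when $\mu'\ge\mu$. ∎

### A.4 Related Lemmas

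Put $n_0=\lceil n^{1/(2\alpha)}\rceil$, so that $n_0=o(n)$ and $n^\beta=o(n_0^\alpha)$. Given $\epsilon,\rho>0$, let $\lambda_n(x)=\Lambda(z)-\epsilon$ on $B(z,\rho)$ for each $z\in\mathcal Z$, and let $\lambda_n(x)=\log n$ elsewhere. Define
$$
\mathcal C_n=\sum_{k=n_0}^{n-1}\gamma_{k+1}\lambda_n(X_k).
$$

**Lemma 1.** *(a) $X_n$ converges almost surely to a local minimum. There is $c_0>0$ such that, for every $r>0$ and all large $n$,*
$$
\mathbb P\Big(\sup_{k\ge n}|X_k-X_\infty|>r\Big)\le e^{-c_0n^\beta}.
$$
*(b) Under (C5), for every $u\ge0$,*
$$
\limsup_{n\to\infty}n^{-\beta}\log\mathbb P\Big(\max_{k\le n}S_k\ge un,\ |X_n-m|\le\rho_0\Big)\le-\kappa u^\beta .
$$

*Proof.* By Lemma 8(a), we may discard the paths that are not regular from $n_0$.

(a) Let $2\epsilon$ be the least value of $\Lambda$ at a saddle. If the path stays outside the $\rho$-balls around all minima during $[n_0,n)$, then $\mathcal C_n\ge\epsilon(t_n-t_{n_0})$. By Lemma 4, this has probability at most $e^{-(\epsilon-o(1))t_n}$. Otherwise, by Lemma 8(d), the path stays within $2\rho$ of one minimum from time $n$ on. Since $\rho$ can be arbitrarily small, both assertions follow.

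(b) Let $u>\rho$. Suppose that $S_{n'}\ge un$ for some $n'\le n$, that $|X_n-m|\le\rho_0$, and that $\mathcal C_n\le\kappa u^\beta n^\beta$. Since $\lambda_n\ge-\epsilon$, only $O(n/\log n)$ steps in $[n_0,n)$ lie outside the balls $B(z,\rho)$.

For $j<n'$, let $z_j$ be the center of the first such ball visited during $[j\vee n_0,n]$, or $m$ if there is none. By Lemma 8(b), the function equal to $z_{\lfloor v\rfloor}$ on $[0,n')$ and to $m$ afterwards is an itinerary. Its gain is at least $(u-\rho-o(1))n$. Its cost is
$$
\sum_{j<n'}\gamma_{j+1}\Lambda(z_j)+O(1)\le\mathcal C_n+\epsilon t_n+o(n^\beta).
$$
Hence every regular path in the event under study satisfies
$$
\mathcal C_n\ge\kappa(u-\rho)^\beta n^\beta-\epsilon t_n-o(n^\beta).
$$
Apply Lemma 4 and Markov's inequality, and let $\rho,\epsilon\to0$. ∎

**Lemma 2.** *Let $z(\cdot)$ be an itinerary that reaches $m$ before time 1, and let $\epsilon>0$. Almost surely,*
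$$
\liminf_{n\to\infty}n^{-\beta}\log\mathbb Q\Big(\max_{k\le n}\Big|\frac{S_k}n-\int_0^{k/n}g(z(v))\,dv\Big|\le\epsilon,\ |X_n-m|\le\epsilon\Big)\ge-\operatorname{cost}(z).
$$

*Proof.* Fix an integer $T$ and use the blocks of Lemma 7. We construct an event in three stages.

1. By Lemma 5 and Borel–Cantelli, almost surely $\mathbb Q(|X_k-z(0)|\le\sqrt{\gamma_k})>0$ for all large $k$. Fix a large block endpoint $k$, which may depend on the data but not on $n$, and require this event there.
2. On each later block, use Lemma 7 to keep the path near the current point of the itinerary.
3. For each jump time $v$ of the itinerary, move to the next point by Lemma 6. Start at the first block endpoint $k\ge vn$, take $u=\log^3k$, and finish at the first admissible block endpoint $k'$.

By Borel–Cantelli, Lemma 6 applies at all large block endpoints. Each move ends within $\sqrt{\gamma_{k'}}\log^2k'$ of its target, so Lemma 7 can be resumed. We continue through the block containing $n$.

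The moves occupy $O(n^\alpha\log^2n)=o(n)$ steps. Hence these paths belong to the required event for large $n$. There are at most $t_n/T+1$ blocks. By the Markov property, the logarithm of the $\mathbb Q$-probability is at least
$$
-(\operatorname{cost}(z)+o(1))n^\beta-Kt_n/T-O(\log^4n),
$$
with $K$ independent of $T$. Let $T\to\infty$. ∎

**Lemma 3.** *For all large $n$, all $N\ge n$ and all $\ell\ge1$, the following holds outside an event of probability $Ke^{-\ell}$. If $X_k\in B(m,\rho_0)$ for every $k\ge n/2$, then*
$$
\Big|S_N-S_n-\sum_{n<k\le N}w_k\eta_k\Big|\le K\big(\sqrt N+\ell+\sqrt{\ell N^\alpha}\big).
$$

*Proof.* Put $\Delta_k=X_k-m$. While the path is in the ball, the projection is inactive and strong convexity gives
$$
|\Delta_k|^2\le(1-2c\gamma_k)|\Delta_{k-1}|^2+\gamma_k\mu_k+K\gamma_k^2,\qquad|\mu_k|\le K|\Delta_{k-1}|, \tag{10}
$$
where the $\mu_k$ are martingale differences.

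Let $b_n=c_1/\gamma_n$ with $c_1$ small, and let $b_{k-1}=(1-c\gamma_k)b_k$. For $n/2<k\le n$, Hoeffding's lemma gives
$$
\mathbb E_{k-1}e^{b_k|\Delta_k|^2}\le\exp\big(b_{k-1}|\Delta_{k-1}|^2+Kb_k\gamma_k^2\big)\quad\text{on }\{|\Delta_{k-1}|\le\rho_0\}.
$$
Here $\sum_kb_k\gamma_k^2\le K$ and $b_{\lceil n/2\rceil}\to0$. Iterating, we may assume that $|\Delta_n|^2\le K\ell\gamma_n$. By Lemma 9 we may then assume that
$$
\max_{n\le k\le N}\frac{|\Delta_k|^2}{\gamma_k}+\sum_{k=n}^{N-1}|\Delta_k|^2\le D:=K(N^\beta+\ell).
$$

The recursion can be written as
$$
A\Delta_{k-1}=\zeta_k(m)+\frac{\Delta_{k-1}-\Delta_k}{\gamma_k}+\big[\zeta_k(X_{k-1})-\zeta_k(m)\big]+O(|\Delta_{k-1}|^2).
$$
Multiply by $a^TA^{-1}$ and sum over $n<k\le N$. The first term gives $\sum w_k\eta_k$. Summation by parts bounds the second by $K\sqrt{DN^\alpha}$. By (5), the third is at most $K(D+\ell)$ in absolute value, outside probability $2e^{-\ell}$. The last is $O(D)$. Since $\beta<1/2$, the claim follows. ∎

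**Lemma 4.** *For every $\epsilon>0$ and every sufficiently small $\rho$, we have $\mathbb Ee^{\mathcal C_n}\le e^{K\log^2n}$ for all large $n$.*

*Proof.* Let $W(x)=\mathbb E\,G_1(x)G_1(x)^T$. Fix a saddle $z$. Let the rows of $E$ be an orthonormal basis of the negative eigenspace of $\nabla^2F(z)$, and put
$$
H=-E\nabla^2F(z)E^T,\qquad V=EW(z)E^T .
$$
Both matrices are positive definite, and $\operatorname{tr}H=\Lambda(z)$.

*A function of the unstable coordinates.* By the stable manifold theorem, the local stable manifold of $z$ is an invariant $C^3$ graph tangent to the positive eigenspace. Let $h(x)$ be $E(x-z)$ minus the height of this graph over the stable component of $x-z$. Then $Dh(z)=E$. The function $-Dh\,\nabla F$ vanishes on the graph and has derivative $HE$ at $z$. Integrating its derivative from the graph point $x-E^Th(x)$ to $x$ gives
$$
-Dh(x)\nabla F(x)=\big(H+O(|x-z|)\big)h(x). \tag{11}
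$$

Let $P^{-1}=\int_0^\infty e^{-Hs}Ve^{-Hs}ds$. Then $PH+HP=PVP$ and $\operatorname{tr}(PV)=2\Lambda(z)$. For $0<b<1$ and $p$ large, define
$$
\varphi(v)=p\log r(v),\qquad r(v)=1+\frac{b\,v^TPv}{2p}.
$$
Direct differentiation gives
$$
-\langle\nabla\varphi,Hv\rangle-\tfrac12\operatorname{tr}(V\nabla^2\varphi)+\tfrac12\nabla\varphi^TV\nabla\varphi
=-\frac br\Big[\Lambda(z)+\frac{v^TPVPv}2\Big(1-\frac{b(1+1/p)}r\Big)\Big]. \tag{12}
$$
For large $p$ the bracket is at least $\Lambda(z)r$. So (12) is at most $-b\Lambda(z)$ for every $v$. Choose $b$ with $b\Lambda(z)>\Lambda(z)-\epsilon/2$.

*A global function.* Take smooth cutoffs $\chi_z\ge0$ that equal 1 near $z$ and have small disjoint supports. Put
$$
\psi_\gamma(x)=-\sum_{z\text{ saddle}}\chi_z(x)\,\varphi_z\big(h_z(x)/\sqrt\gamma\big).
$$
The first three derivatives of $\varphi$ are bounded, and so is $|v||\nabla\varphi(v)|$. Together with (11), this gives
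$$
|\psi_\gamma|+|\langle\nabla\psi_\gamma,\nabla F\rangle|\le K\log(1/\gamma),\qquad|\nabla^j\psi_\gamma|\le K\gamma^{-j/2}\quad(j=1,2,3).
$$

Let $\Psi_k=(\log^2n)F+\psi_{\gamma_k}$. Then $\Psi_{k+1}\le\Psi_k$. By (C1), projecting a point close to $\partial\Theta$ does not increase $\Psi_{k+1}$. Write $x=X_k$, $\gamma=\gamma_{k+1}$ and $\psi=\psi_\gamma$. Taylor expansion gives, uniformly in $n_0\le k<n$,
$$
\gamma^{-1}\log\mathbb E_ke^{\Psi_{k+1}(X_{k+1})-\Psi_k(X_k)}\le-(\log^2n)|\nabla F(x)|^2+\mathcal L(x)+o(1),
$$
where
$$
\mathcal L=-\langle\nabla\psi,\nabla F\rangle+\tfrac\gamma2\operatorname{tr}\big[W(\nabla^2\psi+\nabla\psi\nabla\psi^T)\big].
$$

We have $\mathcal L\le K\log n$ everywhere and $\mathcal L=0$ near the minima. On the $\rho$-ball around a saddle, $\mathcal L$ equals (12) at $v=h(x)/\sqrt\gamma$, up to $O(\rho+\sqrt\gamma)$. Outside the balls, $|\nabla F|$ is bounded below. The right side above is therefore at most $-\lambda_n(x)$ for small $\rho$ and large $n$.

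It follows that $\exp\big(\Psi_k(X_k)+\sum_{j=n_0}^{k-1}\gamma_{j+1}\lambda_n(X_j)\big)$ is a supermartingale for $n_0\le k\le n$. Since $|\Psi_k|\le K\log^2n$, the lemma follows. ∎

The next two lemmas use *controls*, the changes of measure defined in Lemma 10.

**Lemma 5.** *Let $z\in\mathcal Z$, let $k$ be large, and let $\sqrt{\gamma_k}\le r\le\rho_0$. Outside probability $Ke^{-cr/\gamma_k}$,*
$$
\mathbb Q(|X_k-z|\le r)\ge e^{-K/\gamma_k}.
$$
*If $z$ is a local minimum, then $\mathbb Q(X_\infty=z)\ge e^{-K/\gamma_k}$ outside probability $Ke^{-c/\gamma_k}$.*

*Proof.* Let $\nu(x)=(z-x)/|z-x|$, with any unit vector at $x=z$. The continuous function $\mathbb E\langle G(x;y),\nu\rangle_+$ is positive at $(x,\nu(x))$ for $x\ne z$, by (C4). It is positive at $(z,\nu)$ for every unit $\nu$, by (C3). By compactness, $\mathbb E\langle G(x;y),\nu(x)\rangle_+\ge c$ on $\Theta$.

We control the last $\lceil K_1/\gamma_k\rceil$ steps before $k$.

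- For SGD, condition $y_j$ on $\langle G,\nu\rangle>0$.
- For the bootstrap, condition $w_j$ on $w_j\ge1$ when $\langle G,\nu\rangle>0$, and on $w_j\le\epsilon$ otherwise, for a small fixed $\epsilon$.

Each density is bounded by a constant. Under the control, $\langle G_j,\nu\rangle$ has conditional mean at least $c/2$. The distances $d_j=|X_j-z|$ satisfy $|d_j-d_{j-1}|\le K\gamma_k$ and, when $d_{j-1}>0$,
$$
d_j\le d_{j-1}-\gamma_j\langle G_j,\nu\rangle+K\gamma_j^2/d_{j-1}.
$$
Thus they have drift at most $-c\gamma_k$ whenever $d_{j-1}/\gamma_k$ exceeds a constant. For suitable $c_1,c_2>0$ we obtain
$$
\tilde{\mathbb E}_{j-1}e^{c_1d_j/\gamma_k}\le(1-c_2)e^{c_1d_{j-1}/\gamma_k}+K .
$$
For large $K_1$, iteration gives $\tilde{\mathbb P}(d_k>r)\le Ke^{-c_1r/\gamma_k}$. Lemma 10 proves the first claim.

For the second claim, take $r=\rho_0$ and leave the later steps uncontrolled. Lemmas 8(a,d) and 1(a) give $\tilde{\mathbb P}(X_\infty\ne z)\le Ke^{-c/\gamma_k}$. Apply Lemma 10 again. ∎

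Lemmas 1(a) and 5, with $1/\gamma_k$ a small multiple of $u$, prove **Proposition 1**.

**Lemma 6.** *Let $z\succeq z'$ and let $k$ be large. Suppose that $\log^2k\le t_{k'}-t_k\le2\log^2k$ and $\log^3k\le u\le k^\alpha/\log k$. Outside an event of probability $e^{-u/2}$ that is determined by $y_{k+1},\dots,y_{k'}$,*
$$
\mathbb Q_{k,x}\big(|X_{k'}-z'|\le K\sqrt{u\gamma_k}\big)\ge e^{-Ku}\quad\text{for all }x\in B(z,\sqrt{u\gamma_k}).
$$

*Proof.* By (C2), connecting orbits converge exponentially fast at both ends. Divide the available time equally among the orbits of a chain from $z$ to $z'$, and follow each over a symmetric time interval. The mismatches at the junctions are $O(e^{-c\log^2k})$. We obtain points $\phi_j\in\Theta$ with
$$
\phi_k=z,\qquad\phi_{k'}=z',\qquad\phi_j=\phi_{j-1}-\gamma_j\nabla F(\phi_{j-1})+O(\gamma_j^2).
$$
If $z=z'$, take $\phi_j=z$.

Fix $x$ and put $\Delta_j=X_j-\phi_j$. Until $|\Delta_j|$ exceeds a small constant, use the control
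$$
D_j=\begin{cases}1+\langle\zeta_j(X_{j-1}),h_j\rangle&\text{for SGD},\\ 1+(w_j-1)\langle G(X_{j-1};y_j),h_j\rangle&\text{for the bootstrap},\end{cases}
$$
with $h_j$ predictable. This shifts the mean of $G_j(X_{j-1})$ by $Uh_j$ or by $(\mathbb EGG^T)h_j$, respectively. By (C3), we can make that mean equal to $-\nabla F(\phi_{j-1})-\Delta_{j-1}$ with $|h_j|\le K|\Delta_{j-1}|$. In particular $D_j\ge0$.

Since $\Pi$ is nonexpansive, (10) holds under the control. By Lemma 9, outside $\tilde{\mathbb P}$-probability $e^{-u}$,
$$
\max_j|\Delta_j|^2\le Ku\gamma_k,\qquad\sum_j|\Delta_j|^2\le Ku
$$
up to and including the stopping time. As $u\gamma_k\to0$, the control is then never stopped.

Next, $|D_j-1|\le K|\Delta_{j-1}|$ and
$$
\tilde{\mathbb E}_{j-1}(D_j-1)=\mathbb E_{j-1}(D_j-1)^2\le K|\Delta_{j-1}|^2 .
$$
By (5), $\log\prod D_j\le\sum(D_j-1)\le Ku$ outside a further $\tilde{\mathbb P}$-probability $e^{-u}$. Lemma 10 gives the claim for this $x$, outside probability $4e^{-u}$.

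Finally, $X_{k'}$ is pathwise $e^{K\log^2k}$-Lipschitz in $x$. A union bound over a net of $e^{K\log^2k}$ starting points completes the proof. ∎

**Lemma 7.** *Fix $T\ge1$, and let $k_i=\min\{k:t_k\ge iT\}$. There are $\mathcal Y$-measurable variables $Q_i\ge0$ and a constant $K$ independent of $T$ for which the following holds almost surely. First, $\limsup_II^{-1}\sum_{i\le I}Q_i\le K$. Second, for all large $i$, all $z\in\mathcal Z$ and all $x=z+\sqrt{\gamma_k}\,e$ with $|e|\le\log^2k$,*
$$
\mathbb Q_{k,x}\Big(\max_{k\le j\le k'}|X_j-z|\le\gamma_k^{1/3},\ |X_{k'}-z|\le\sqrt{\gamma_{k'}}\Big)\ge e^{-\Lambda(z)T-K(1+|e|^2+Q_i)},
$$
*where $k=k_i$ and $k'=k_{i+1}$.*

*Proof.* Write $\gamma=\gamma_k$ and $A_z=\nabla^2F(z)$. Constants with a subscript $T$ may depend on $T$. Put
$$
R_j=\prod_{l=j+1}^{k'}(I-\gamma_lA_z),\qquad V_j=\gamma^{-1/2}\gamma_jR_jG(z;y_j).
$$
For $k<j\le k'$, the $V_j$ are independent, centered and bounded by $K_T\sqrt\gamma$. As $i\to\infty$, we have $R_k\to e^{-A_zT}$ and
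$$
\sum_j\operatorname{Cov}V_j\to\Sigma=\int_0^Te^{-A_zs}U(z)e^{-A_zs}\,ds .
$$
The matrix $\Sigma$ lies between two positive multiples of $\int_0^Te^{-2A_zs}ds$. Hence, uniformly in $T\ge1$,
$$
\|\Sigma^{-1}\|\le K,\qquad\|\Sigma^{-1/2}e^{-A_zT}\|\le K,\qquad\det\Sigma\le Ke^{2\Lambda(z)T}. \tag{13}
$$

*Linearization.* Fix $x$. By the Azuma and Gronwall inequalities, $\max_j|X_j-z|\le K_T\gamma^{2/5}$ outside probability $\exp(-c_T\gamma^{-1/5})$. In that case
$$
X_{k'}-z=\sqrt\gamma\Big(R_ke+\sum_jw_jV_j\Big)+\sum_j\gamma_jR_j\big[\zeta_j(X_{j-1})-\zeta_j(z)\big]+O_T(\gamma^{4/5}).
$$
The last sum, stopped when the preceding bound fails, is a martingale with increments $O_T(\gamma^{7/5})$. It is at most $\gamma^{4/5}$ outside a probability of the same form.

The path is $K_T$-Lipschitz in $x$, so a net of polylogarithmic size handles all starting points. Thus, outside probability $\exp(-c_T\gamma^{-1/5})$, for every $x$ in the stated range,
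$$
\max_j|X_j-z|\le\gamma^{1/3},\qquad\Big|\gamma^{-1/2}(X_{k'}-z)-R_ke-\sum_jw_jV_j\Big|\le\frac14. \tag{14}
$$
By (4) and Borel–Cantelli, the same bound holds under $\mathbb Q$ for all large $i$, with a smaller $c_T$.

*The contribution of the data.* Write $\sum_jw_jV_j=Y_i+Z_i$, where $Y_i$ is the $\mathbb Q$-mean. Thus $Y_i=0$ for SGD and $Y_i=\sum_jV_j$ for the bootstrap. Under $\mathbb Q$, the vector $Z_i$ is a sum of independent centered vectors of size $O_T(\sqrt\gamma)$. Its covariance $\Sigma_i$ is $\sum_j\operatorname{Cov}V_j$ or $\sum_jV_jV_j^T$, respectively.

By Hoeffding's inequality and Borel–Cantelli, almost surely $\Sigma_i\to\Sigma$ and eventually $|Y_i|\le\log k$. Define $Q_i$ as the sum over $z\in\mathcal Z$ of $Y_i^T\Sigma^{-1}Y_i$. The $Q_i$ are independent and have bounded variances. Moreover $\limsup\mathbb EQ_i\le d|\mathcal Z|$, whatever the value of $T$. The strong law gives the first assertion.

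*Returning to the critical point.* Let $b=-R_ke-Y_i$, and tilt the $\mathbb Q$-law of $Z_i$ exponentially with parameter $p=\Sigma_i^{-1}b$. Since $|p|\le K_T\log^2k$, the tilted mean is $b+O_T(\sqrt\gamma|p|^2)=b+o(1)$, and the tilted covariance is $\Sigma+o(1)$.

By the Lindeberg theorem and (13), the tilted probability of $\{|Z_i-b|\le1/4\}$ is at least $c(\det\Sigma)^{-1/2}$ for large $i$, uniformly in $e$. On this event, the density of the original law with respect to the tilted law is at least $e^{-\langle p,b\rangle-|p|/4}$. Using (13) again,
$$
\mathbb Q(|Z_i-b|\le1/4)\ge e^{-\Lambda(z)T-K(1+b^T\Sigma^{-1}b)}\ge e^{-\Lambda(z)T-K(1+|e|^2+Q_i)}.
$$
The right side is at least $e^{-K_T\log^4k}$, which is much larger than the probability that (14) fails. When both events occur, $|X_{k'}-z|\le\sqrt\gamma/2\le\sqrt{\gamma_{k'}}$. ∎

## B Results Supporting Theorem 3

### B.1 Proof of Theorem 3

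Take $X=\theta^*$ and fix a local minimum $m$. Put
$$
L=\log(1/\delta),\qquad\ell=L\log N,\qquad n=\lfloor\sqrt{NL}/\log N\rfloor .
$$
The restriction on $\delta$ gives $n^\alpha\ge\ell N^c$. Both $n$ and the error bound in Lemma 3 are $o(\sqrt{NL})$.

We may discard data events of probability $Ke^{-c\ell}=o(\delta)$. By Proposition 1 we may thus assume that
$$
p:=\mathbb P_*(X_\infty=m)\ge e^{-\ell/4}.
$$
By (4), we may also assume that any fixed finite union of events of probability $Ke^{-\ell}$ has $\mathbb P_*$-probability at most $e^{-\ell/2}$. We call these events *exceptional*. They include the failure of Lemma 3 and the failure of regularity from $n/4$.

Fix a small $\rho\le\rho_0/4$, and put
$$
p_0=\mathbb P_*\big(|X_{\lceil n/2\rceil}-m|\le2\rho\big).
$$

*Step 1: enough replicates settle early.* We claim that
$$
p_0\ge e^{-o(L)}p. \tag{15}
$$
If $L\le\log^5N$, then Lemma 1(a) makes failure to settle by time $n/2$ exceptional. Hence $p_0\ge p-e^{-\ell/2}\ge p/2$.

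Otherwise put $u=L/\log N$ and $H=\lceil\log^5N\rceil$. Choose $H$ disjoint windows inside $[n/4,n/2]$, of the form
$$
\{i:|t_i-t_{k_j}|\le2\log^2n\},\qquad j=1,\dots,H .
$$
Call window $j$ *good* if the conclusion of Lemma 6 holds from $k_j$, with the first admissible $k'$, for $z'=m$ and all $z\succeq m$. These are independent data events. The probability that at least $H/3$ windows are not good is at most $2^H(Ke^{-u/2})^{H/3}\le e^{-\ell}$. We discard this event.

Put $\vartheta=c_1\sqrt{u\gamma_n}$, with $c_1$ small. Within a window, let $\Xi_i$ be the partial sums of $\gamma_i\zeta_i(X_{i-1})$. Call the window *quiet* if $\max_i|\Xi_i|\le\vartheta$. Given the past, Azuma's inequality bounds the probability that a window is not quiet by $K\exp(-cu/\log^2n)$. Since $u/\log^2n\to\infty$ and $Hu/\log^2n\gg\ell$, having at least $H/3$ windows that are not quiet is exceptional.

By Lemma 8(c), a regular path spends all but boundedly many windows inside a single ball $B(z,\rho)$, where $z$ may depend on the window. Consider a quiet window of this kind, and put $x_i=X_i-z-\Xi_i$. Then
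$$
x_i=x_{i-1}-\gamma_i\nabla^2F(z)x_{i-1}+\gamma_i\,O(\rho|x_{i-1}|+\vartheta). \tag{16}
$$
Let $x^+$ and $x^-$ be the components of $x$ in the positive and negative eigenspaces of $\nabla^2F(z)$. For small $\rho$, the quantity $r_i=|x_i^-|^2-|x_i^+|^2$ satisfies
$$
r_i-r_{i-1}\ge\gamma_i\big(c|x_{i-1}|^2-K\vartheta^2\big). \tag{17}
$$
Since $|x_i|^2\ge|r_i|$, a value $r_i>K'\vartheta^2$ grows exponentially forward in time, for a suitable $K'$. Likewise, a value $r_i<-K'\vartheta^2$ grows exponentially in absolute value backward in time. But $r_i$ is bounded, and $\vartheta^2e^{c\log^2n}\to\infty$. Hence $|r_i|\le K'\vartheta^2$ on the middle half of the window.

Summing (17) over one unit of time after $k_j$ gives an index with $|x_i|\le K\vartheta$. By (16) and Gronwall's inequality, the same bound holds at $k_j$ with a larger $K$. For small $c_1$ we conclude that
$$
|X_{k_j}-z|\le\sqrt{u\gamma_{k_j}}.
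$$

Let $E_j$ be the event that this inequality holds for some $z\succeq m$. By the preceding counts and Lemma 8(b), a non-exceptional path converging to $m$ belongs to $E_j$ for some good $j$. For good $j$, Lemmas 6 and 8(d) give
$$
e^{-Ku}\,\mathbb P_*(E_j)\le p_0+e^{-\ell/2}.
$$
Therefore $p\le He^{Ku}(p_0+2e^{-\ell/2})$. Since $He^{Ku}=e^{o(L)}$ and $p\ge e^{-\ell/4}$, this proves (15).

*Step 2: the replicates fall on both sides of the target.* Fix a small $\epsilon>0$, and put
$$
\Gamma=\sum_{n<k\le N}\eta_k,\qquad M=\sum_{n<k\le N}(w_k-1)\eta_k,\qquad s=\sigma\sqrt{2NL}.
$$
By Hoeffding's inequality we may assume that $\sum_{n<k\le N}\eta_k^2=(1+o(1))N\sigma^2$. By (6),
$$
\mathbb P\big(|\Gamma|>(1-2\epsilon)s\big)\le\delta^{(1-2\epsilon)^2-o(1)}. \tag{18}
$$

Suppose that $|\Gamma|\le(1-2\epsilon)s$. Under $\mathbb P_*$, the event $\{M\le-(1-\epsilon)s\}$ has probability $\delta^{(1-\epsilon)^2+o(1)}$ and is independent of the event defining $p_0$. A non-exceptional path in both events stays in $B(m,4\rho)$ from time $n/2$ on, and so converges to $m$. By Lemma 3 it satisfies
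$$
S_N=\Gamma+M+o(s)<0 .
$$
By (15), the $\mathbb P_*$-probability of such paths is at least
$$
\delta^{(1-\epsilon)^2+o(1)}p-e^{-\ell/2}>2\delta p .
$$
The same argument applies to $S_N>0$. Hence $a^Tm\in\mathcal I_N(m)$. Sum (18) over the minima and let $\epsilon\to0$ to obtain the first assertion.

*Step 3: the online interval.* Let $r_0\le\rho_0/2$, and choose $\rho\le r_0/8$ above. By Lemma 1(a), outside probability $e^{-c_0N^\beta}$ we have $|\theta_N-m|\le r_0/2$ for $m=\theta_\infty$. The event $\{|\theta^*_N-\theta_N|\le r_0\}$ then contains the paths constructed in Step 2. By Lemma 8(d), its $\mathbb P_*$-probability is at most $p+e^{-\ell/2}\le2p$. Each sign of $S_N$ therefore has conditional probability greater than $\delta$, and $a^Tm\in\widehat{\mathcal I}_N$. ∎

## C Auxiliary Technical Lemmas

**Lemma 8.** *(a) Fix $\tau>0$. For large $k$, given $\mathcal F_k$, the path is $\tau$-regular from $k$ with probability at least $1-e^{-ck^\alpha}$.*

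*If $\rho_0$ is small enough, then for every $\rho\le\rho_0$ there are $\tau$ and $K$ such that a path that is $\tau$-regular from $k\ge K$ has the following properties from time $k$ on.*

*(b) If it visits $B(z,\rho_0)$ and later $B(z',\rho_0)$, with $z,z'\in\mathcal Z$, then $z\succeq z'$.*

*(c) The times $t_j$ at which $X_j\notin\bigcup_{z\in\mathcal Z}B(z,\rho)$ can be covered by $K$ unit intervals.*

*(d) If $m$ is a local minimum and $\rho\le r\le\rho_0$, then after visiting $B(m,r)$ the path stays in $B(m,2r)$.*

*Proof.* (a) Put $\Delta_j=X_j-\Phi_{t_j-t_i}(X_i)$. The flow preserves $\Theta$ and $\Pi$ is nonexpansive, so
$$
|\Delta_j|^2\le(1+K\gamma_j)|\Delta_{j-1}|^2+2\gamma_j\langle\Delta_{j-1},\zeta_j(X_{j-1})\rangle+K\gamma_j^2 .
$$
The Azuma and Gronwall inequalities bound the failure probability for a given $i$ by $e^{-c/\gamma_i}$. Sum over $i\ge k$.

(b), (c) We use the standard compactness argument for broken orbits. Take any sequence of regular paths with $\tau\to0$ and $k\to\infty$, and fix a radius $\rho$ for which the balls are disjoint. Passing to a subsequence, the starting points converge. The paths then follow the orbit of the limit point on bounded time intervals, and that orbit tends to some $z_1\in\mathcal Z$. So after a bounded time the paths remain in $B(z_1,\rho)$ for a duration that tends to infinity.

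If they later leave this ball, the exit points converge along a subsequence to some $x'\ne z_1$. The backward orbit of $x'$ stays in the ball and therefore tends to $z_1$. Its forward orbit tends to some $z_2$, so $z_1\to z_2$. We repeat the argument. It stops after at most $|\mathcal Z|$ rounds, because $F$ decreases.

Along the final subsequence, the paths stay in the balls $B(z_j,\rho)$, except during boundedly many intervals of bounded length. This proves (c) by contradiction.

If (b) failed for arbitrarily small $\rho_0$, we could choose paths that start at points tending to $z$ and later visit points tending to $z'$, with $z\not\succeq z'$. Then $z_1=z$. Between balls, the paths approach compact orbit segments that contain no critical point. So $z'$ must be one of the $z_j$, which is a contradiction.

(d) On $B(m,\rho_0)$ we have $|\Phi_t(x)-m|\le e^{-ct}|x-m|$. Take $\tau\le(1-e^{-c})\rho$ and iterate over time intervals of length between 1 and 2. ∎

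**Lemma 9.** *Suppose that an adapted sequence satisfies (10) after a large index $k$, up to and including a stopping time. With probability at least $1-e^{-\ell}$, for every $n$ from $k$ to that stopping time,*
$$
\frac{|\Delta_n|^2}{\gamma_n}+\sum_{j=k}^{n-1}|\Delta_j|^2\le K\Big(\frac{|\Delta_k|^2}{\gamma_k}+t_n-t_k+\ell\Big).
$$

*Proof.* For large $j$ we have $1/\gamma_j-1/\gamma_{j-1}\le c$. Dividing (10) by $\gamma_j$ gives
$$
\frac{|\Delta_j|^2}{\gamma_j}\le\frac{|\Delta_{j-1}|^2}{\gamma_{j-1}}-c|\Delta_{j-1}|^2+\mu_j+K\gamma_j .
$$
Sum over $j$. By (5), with the stated probability, $\sum\mu_j\le\frac c2\sum|\Delta_{j-1}|^2+K\ell$ for all $n$ simultaneously. ∎

**Lemma 10.** *A control is a finite sequence of $\mathcal F_j$-measurable variables $D_j\ge0$ with $\mathbb E[D_j\mid\mathcal F_{j-1}\vee\mathcal Y]=1$. Put $D=\prod_jD_j$ and $d\tilde{\mathbb P}=D\,d\mathbb P$. If*
$$
\tilde{\mathbb P}\big(E\cap\{D\le e^u\}\big)\ge1-\epsilon,
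$$
*then $\mathbb Q(E)\ge e^{-u}/2$ with probability at least $1-2\epsilon$.*

*Proof.* Since $\mathbb E[D\mid\mathcal Y]=1$, the two measures agree on $\mathcal Y$. Let $E'=E\cap\{D\le e^u\}$. By Markov's inequality, $\tilde{\mathbb P}(E'\mid\mathcal Y)\ge1/2$ with probability at least $1-2\epsilon$. Moreover,
$$
\tilde{\mathbb P}(E'\mid\mathcal Y)=\mathbb E[D\mathbf 1_{E'}\mid\mathcal Y]\le e^u\,\mathbb Q(E).\qquad∎
$$
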